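# Kernel Audits of Local Calibration. The best fixed kernel at small error rates, and a polynomial gain from adapting to the covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal I$-trustworthy framework of Vashistha and Farahi audits a binary classifier with the Kernel Local Calibration Error (KLCE), and leaves open how best to choose the kernel. This work bounds what any choice can achieve when the kernel and the threshold do not use the labels. Take any family of miscalibrations under which no label is more than twice as likely as predicted. Let $\kappa$ be the smallest Hilbert–Schmidt norm of the second-moment operator of a prior on that family. At level $0.01$ and any sufficiently small constant Type-II error $\beta$, the best kernel fixed in advance needs $\Theta(1/\kappa)$ observations. The lower bound assumes no boundedness, moments or positive definiteness of the kernel. A kernel built from the covariates of the audit sample can do polynomially better: for some families, $\kappa^{-1+\beta^2/160}$ observations suffice. Every family still requires order $\kappa^{-1+O(\beta)}$. At the same error rates, we give a problem with $d$ small groups where the best fixed kernel needs $\Theta(d^{3/2})$ observations, while the product-function error from which KLCE was derived needs $O(d\log d)$.

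## 1 Introduction

Vashistha and Farahi (2025) call a classifier $\hat f(Z)$ $\mathcal I$-trustworthy when it is locally calibrated on task covariates $X$, meaning $P(Y=1\mid \hat f(Z),X)=\hat f(Z)$. They test this hypothesis with

$$
\widehat{\mathrm{KLCE}^2}=\frac1{n(n-1)}\sum_{i\ne j}(Y_i-\hat f_i)\,k(\hat f_i,\hat f_j)\,l(X_i,X_j)\,(Y_j-\hat f_j). \tag{1}
$$

In their framework a model is trusted until an auditor rejects it, so a weak test lets biased models through. Their simulation shows power falling as the dimension of $X$ grows, and they name better kernel optimization as future work. We ask how much such optimization can deliver.

**Contributions.** We treat arbitrary families of alternatives that at most double the probability of each label, and tests whose coefficients do not use the labels.

1. We determine the sample complexity of the best fixed kernel up to constants, at small constant error rates (Theorems 3.1 and 3.2).
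2. For uniformly weak miscalibration, we show that far below this sample size the worst-case power barely exceeds the level, whatever the level (Theorem 3.4).
3. We construct families where a kernel chosen from the audit covariates beats every fixed kernel by a polynomial factor at small error rates (Theorem 3.5).
4. At level $0.01$ and Type-II error $\beta$, we show that the exponent of this gain is $O(\beta)$ for every family (Theorem 3.6).

**Limitations of Mean–Variance Comparisons.** A kernel is usually assessed by comparing the mean of its statistic with the standard deviation. This can show that a test works, but it does not show that a test fails. An arbitrary kernel may have no moments. Moreover, a statistic with mean near zero may exceed its threshold almost always, balanced by rare negative values. The test of Theorem 3.5 behaves in exactly this way. Our main technical step, Lemma A.3, rules out this behavior for fixed kernels.

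**Literature Review.** Kernel calibration statistics are due to Kumar et al. (2018) and Widmann et al. (2019). Calibration conditional on covariates is studied by Hébert-Johnson et al. (2018) and Luo et al. (2022). For two-sample tests, Gretton et al. (2012) optimize an asymptotic power criterion, and Ramdas et al. (2015) show that standard kernels lose power in high dimension. Recent work treats kernel tests against Sobolev alternatives (Hagrass and Sriperumbudur, 2026) and lower bounds for estimating a given kernel discrepancy (Cribeiro-Ramallo et al., 2026; Gogolashvili, 2026). Building a quadratic test from a least favorable prior is classical (Ingster and Suslina, 2003), and Theorem 3.1 follows that recipe. The lower bounds and the separation are the contribution here. Section 5 compares them with work on low-degree tests.

## 2 Problem Setup

**Notation.** The label is $Y\in\{0,1\}$. Write $f=\hat f(Z)$, $W=(f,X)$ and $\omega=2\min(f,1-f)$. The law of $W$ is arbitrary and is the same under all hypotheses. The auditor sees $n$ independent copies $(W_i,Y_i)$. The letters $c,C$ denote positive absolute constants.

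### 2.1 Audit Task

A *pattern* is a measurable function $g$ of $W$ with $|g|\le1$. It defines a law $P_g$ by

$$
P_g(Y=1\mid W)=f+\tfrac12\,\omega\, g(W).
$$

Thus $P_0$ is local calibration. Patterns describe exactly the laws under which neither label is more than twice as likely as predicted. When $f\equiv1/2$, this is every law. We use the inner product $\langle g,h\rangle=\mathbb E[\omega gh]$.

Given a nonempty family $\mathcal G$ of patterns, a test *has errors* $(\alpha,\beta)$ if $P_0(\text{reject})\le\alpha$ and $P_g(\text{accept})\le\beta$ for every $g\in\mathcal G$.

**Definition 2.1 (Kernel Visibility).** The visibility of $\mathcal G$ is

$$
\kappa=\inf_\pi\big(\mathbb E_{g,g'\sim\pi}\langle g,g'\rangle^2\big)^{1/2}=\inf_\pi\big\|\mathbb E_{g\sim\pi}\,g\otimes g\big\|_{\mathrm{HS}},
$$

where $\pi$ ranges over finitely supported priors on $\mathcal G$, and $g,g'$ are independent.

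Always $\kappa\le 1$, and we assume $\kappa>0$.

**Example.** For orthogonal patterns $g_1,\dots,g_d$, minimizing $\sum_j\pi_j^2\|g_j\|^4$ gives

$$
\kappa=\Big(\sum_j\|g_j\|^{-4}\Big)^{-1/2}. \tag{2}
$$

### 2.2 Quadratic Tests

Let $R$ be auxiliary randomness, independent of the sample and with the same law under all hypotheses.

**Definition 2.2 (Quadratic and Fixed-Kernel Tests).** A *quadratic test* rejects when

$$
Q=q_0+\sum_iq_iY_i+\sum_{i<j}q_{ij}Y_iY_j>0,
$$

where the coefficients are measurable functions of $(W_1,\dots,W_n,R)$. It is a *fixed-kernel test* if each $q_{ij}$ depends only on $(W_i,W_j,R)$.

The labels take finitely many values, so rules of the form $Q\ge0$ are included by adjusting $q_0$.

Fixed-kernel tests include (1) for all kernels $k,l$. They also include joint kernels on $W$, and indeed every second-order U- or V-statistic. The threshold may be a constant, or it may be computed by simulating labels from $f$. The kernel may depend on $\mathcal G$, on the law of $W$, and on an independent unlabeled sample.

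General quadratic tests also let the kernel depend on the audit sample's own covariates, as the median heuristic does.

## 3 The Best Kernel Test and its Properties

### 3.1 Fixed Kernels

**Theorem 3.1 (Optimal Kernel).** (cf. Section A.2) *There is a finitely supported prior $\pi$ on $\mathcal G$ with the following property. With $K(w,w')=\mathbb E_{h\sim\pi}h(w)h(w')$, the test that rejects when*

$$
U=\frac4{n(n-1)}\sum_{i\neq j}(Y_i-f_i)K(W_i,W_j)(Y_j-f_j)>\frac{3\kappa^2}8
$$

*has both errors at most $120/(n\kappa)$, for every $n\ge2$.*

The prior is a near-minimizer in Definition 2.1, which for finite $\mathcal G$ is a convex quadratic program. If the patterns depend only on $X$, then $U/4$ is (1) with $k\equiv1$ and $l=K$.

**Theorem 3.2 (Fixed-Kernel Lower Bound).** (cf. Section A.5) *There are absolute constants $c,\beta_0>0$ such that, for every law of $W$ and every family $\mathcal G$, a fixed-kernel test with errors $(0.01,\beta_0)$ requires $n\ge c/\kappa$.*

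**Corollary 3.3.** *Fix $\alpha\in(0,0.01]$ and $\beta\in(0,\beta_0]$. The smallest sample size of a fixed-kernel test with errors $(\alpha,\beta)$ is $\Theta(1/\kappa)$, with constants depending only on $\alpha$ and $\beta$.*

For weak miscalibration, the restriction on the error rates disappears.

**Theorem 3.4 (Every Level).** (cf. Section A.7) *Suppose $|g|\le\varepsilon$ for all $g\in\mathcal G$. Every fixed-kernel test satisfies*

$$
\inf_{g\in\mathcal G}P_g(\text{reject})\le P_0(\text{reject})+C(n\kappa+\varepsilon^2)^c .
$$

### 3.2 Kernels Adapted to the Covariates

The covariates have the same law under every hypothesis, and a fixed kernel may already use that law. Even so, seeing their realized values can help.

**Theorem 3.5 (Polynomial Gain).** (cf. Section A.6) *Fix $\beta\in(0,1)$. There are problems with $f\equiv1/2$ and arbitrarily small $\kappa$, in which $f$ is calibrated under every alternative, and a quadratic test has errors $(0.01,\beta)$ with*

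$$
n\le\kappa^{-1+\beta^2/160}.
$$

*The test thresholds (1), with $k\equiv1$ and a strictly positive definite kernel $l$ chosen from $X_1,\dots,X_n$ and $R$.*

For $\beta\le\beta_0$, Theorem 3.2 shows that this beats every fixed kernel by a polynomial factor. The exponent of the gain must vanish with $\beta$.

**Theorem 3.6 (Limit of Adaptation).** (cf. Section A.5) *For every law of $W$, every family $\mathcal G$ and every $\beta\in(0,1)$, a quadratic test with errors $(0.01,\beta)$ requires*

$$
n\ge c\,\kappa^{-1+C\beta}.
$$

## 4 Applications

**Small Groups.** Vashistha and Farahi first define the local calibration error (LCE) as a supremum over products $h(f)\psi(X)$, with $h$ and $\psi$ in the unit balls of the two kernel spaces. Its empirical version is

$$
\widehat{\mathrm{LCE}}=\sup_{h,\psi}\frac1n\sum_i(Y_i-f_i)h(f_i)\psi(X_i).
$$

Their derivation of (1) replaces the set of products by the whole unit ball of the tensor product space. This turns an operator norm into a Hilbert–Schmidt norm, a distinction familiar from independence testing (Gretton et al., 2005). The replacement can cost a polynomial factor in sample size, even for one-dimensional $X$.

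Take $d\ge 2$ groups of mass $1/d$, with distinct scores $v_j\in[1/4,3/4]$. Split each group into two equal halves, and let $X$ encode the $2d$ halves as distinct real numbers. Let $g_j$ be $+1$ and $-1$ on the two halves of group $j$, and $0$ elsewhere. The classifier is calibrated under every $g_j$.

**Proposition 4.1.** (cf. Section A.8) *Fix errors $(0.01,\beta)$ with $0<\beta\le\beta_0$. For the family $\{g_1,\dots,g_d\}$, the best fixed-kernel test needs $\Theta(d^{3/2})$ observations. Thresholding $\widehat{\mathrm{LCE}}$, with sufficiently narrow RBF kernels, needs $O(d\log d)$.*

**One Omitted Covariate.** The next model is motivated by their simulation, in which the classifier ignores one coordinate. Given $f$, let $X^{(1)},\dots,X^{(d)}$ be i.i.d. Under $P_j$, let $P(Y=1\mid W)=\eta(f,X^{(j)})$, where $\eta$ is any $[0,1]$-valued function with $\mathbb E[\eta(f,X^{(1)})\mid f]=f$. Independence of the coordinates prevents the gain of Theorem 3.5.

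**Proposition 4.2.** (cf. Section A.8) *In this model, every quadratic test satisfies*

$$
\frac1d\sum_{j=1}^dP_j(\text{reject})\le P_0(\text{reject})+\frac{Cn}{\sqrt d}.
$$

*This remains true if $q_0$ also depends on $\sum_iY_i$.*

When $f$ is constant, $\sum_iY_i$ determines the multiset of residuals. The last clause then covers the residual bootstrap of Vashistha and Farahi.

The order $\sqrt d$ is attained. For $f\equiv1/2$, uniform signs $X^{(j)}$ and patterns $\varepsilon X^{(j)}$, equation (2) gives $\kappa=\varepsilon^2/\sqrt d$, and Theorem 3.1 applies. In contrast, testing each coordinate separately needs only $O(\varepsilon^{-2}\log d)$ observations, by Hoeffding's inequality and a union bound.

## 5 Discussion

**Distinction with related work.** Up to the normalization of the inner product, $n\kappa$ is the degree-two term of the samplewise low-degree likelihood ratio (Brennan et al., 2021). Such quantities control means of polynomials. Kunisky et al. (2019) combine them with hypercontractivity to exclude polynomials that are concentrated under the null and have large mean under the alternative. We use the null side of that argument. A successful threshold test need not have a large mean, so we also need control under the alternative.

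The closest lower bounds against threshold tests are those of Diakonikolas et al. (2025), for non-Gaussian component analysis under a Gaussian null. They also show that thresholds of logarithmic degree can beat the low-degree prediction. Hsieh et al. (2026) treat noisy permutation-invariant distributions, using bounds on at least logarithmically many degrees. Diakonikolas et al. (2010) fool quadratic thresholds using independence of a sufficiently large constant order. Theorem 3.2 assumes only the degree-two quantity and needs neither symmetry nor added noise. Theorem 3.5 shows that this assumption stops being sufficient once coefficients may depend on all covariates.

**Limitations.** The constants are poor: the proof gives $\beta_0=10^{-6}$. For general families of strong patterns we prove no lower bound at conventional errors such as $(0.05,0.2)$. The best exponent of the adaptive gain is located only between orders $\beta^2$ and $\beta$. Kernels learned from labeled data fall outside Definition 2.2. So do label-dependent thresholds, apart from the case in Proposition 4.2.

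## 6 Conclusion

For alternatives that at most double label probabilities, and at small constant error rates, one convex quantity determines the sample size of the best fixed-kernel audit. Adapting the kernel to the audit covariates can improve the exponent, but only by $O(\beta)$. Larger gains require a statistic that is not quadratic in the labels, and the original product-function LCE is one such statistic.

## References

- Blum, A., Kalai, A., and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. *JACM*.
- Brennan, M., Bresler, G., Hopkins, S., Li, J., and Schramm, T. (2021). Statistical query algorithms and low-degree tests are almost equivalent. *COLT*.
- Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. (2026). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.
- Diakonikolas, I., Kane, D., Liu, S., and Pittas, T. (2025). PTF testing lower bounds for non-Gaussian component analysis. arXiv:2511.19398.
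- Diakonikolas, I., Kane, D., and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *FOCS*.
- Gogolashvili, D. (2026). Minimax estimation of kernel Stein discrepancy: trace versus Hilbert–Schmidt scales. arXiv:2607.03367.
- Gretton, A., Bousquet, O., Smola, A., and Schölkopf, B. (2005). Measuring statistical dependence with Hilbert–Schmidt norms. *ALT*.
- Gretton, A., et al. (2012). Optimal kernel choice for large-scale two-sample tests. *NeurIPS*.
- Hagrass, O. and Sriperumbudur, B. (2026). Regularization vs. convolution in kernel-based hypothesis testing. arXiv:2611.06778.
- He, S., Luo, Z.-Q., Nie, J., and Zhang, S. (2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. *SIAM J. Optim.*
- Hébert-Johnson, Ú., Kim, M., Reingold, O., and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
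- Hsieh, J.-T., Kane, D., Kothari, P., Li, J., Mohanty, S., and Tiegel, S. (2026). Rigorous implications of the low-degree heuristic. arXiv:2601.05850.
- Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- Kabanets, V., Kane, D., and Lu, Z. (2017). A polynomial restriction lemma with applications. *STOC*.
- Kumar, A., Sarawagi, S., and Jain, U. (2018). Trainable calibration measures for neural networks from kernel mean embeddings. *ICML*.
- Kunisky, D., Wein, A., and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. arXiv:1907.11636.
- Luo, R., et al. (2022). Local calibration: metrics and recalibration. *UAI*.
- Ramdas, A., Reddi, S., Póczos, B., Singh, A., and Wasserman, L. (2015). On the decreasing power of kernel and distance based nonparametric hypothesis tests in high dimensions. *AAAI*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
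- Vashistha, R. and Farahi, A. (2025). $\mathcal I$-trustworthy models. A framework for trustworthiness evaluation of probabilistic classifiers. *AISTATS*. arXiv:2501.15617.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Widmann, D., Lindsten, F., and Zachariah, D. (2019). Calibration tests in multi-class classification: a unifying framework. *NeurIPS*.

## A Supplementary Material

### A.1 Cited Results

**Matrix Chernoff bound** (from Tropp, 2015, Theorem 5.1.1). Let $B_i$ be independent positive semidefinite $N\times N$ random matrices with $\|B_i\|_{\rm op}\le L$. For every $t>0$,

$$
\mathbb E\Big\|\sum_iB_i\Big\|_{\rm op}\le e^t\Big\|\sum_i\mathbb EB_i\Big\|_{\rm op}+\frac{L\log N}t. \tag{3}
$$

**VC bound** (Vershynin, 2018, Theorem 8.3.23). For $d$ i.i.d. points and a class of sets of VC dimension $v\ge1$, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/d}$.

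### A.2 Proof of Theorem 3.1

In this section $\|S\|$ is the Hilbert–Schmidt norm of an operator $S$. Let $S_*$ be the element of least norm in the closed convex hull of $\{g\otimes g:g\in\mathcal G\}$. Then $\|S_*\|=\kappa$, and the projection inequality gives $\langle g,S_*g\rangle\ge\kappa^2$ on $\mathcal G$.

Choose a finitely supported $\pi$ such that $S=\mathbb E_\pi h\otimes h$ satisfies $\|S-S_*\|\le\kappa^2/4$. Since $\|g\|\le1$,

$$
m_g:=\langle g,Sg\rangle\ge\tfrac34\kappa^2,\qquad \|S\|\le\tfrac54\kappa .
$$

Put $e=2(Y-f)$. Then $\mathbb E_g[e\mid W]=\omega g$ and $\mathbb E_g[e^2\mid W]\le8f(1-f)\le4\omega$. So $U$ has mean $m_g$. Its summand has second moment at most $16\|S\|^2$. Its first projection $e\,(Sg)(W)$ has second moment at most $4\|Sg\|^2\le4\|S\|m_g$. The variance formula for U-statistics gives

$$
\operatorname{Var}_gU\le\frac{16\|S\|m_g}n+\frac{64\|S\|^2}{n^2}.
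$$

This also holds for $g=0$, with $m_0=0$.

Write $x=n\kappa$. The threshold is at most $m_g/2$. By Chebyshev's inequality, the Type-I error is at most $712/x^2$ and the Type-II error is at most $107/x+712/x^2$. Both are at most $120/x$ when $x\ge120$. For smaller $x$ the claim is trivial. ∎

### A.3 Notations for the Lower Bounds

**Lemma A.1.** *Put $\tau=4\kappa$. There is a list $g_1,\dots,g_N$ in $\mathcal G$, possibly with repetitions, such that $N\le2\kappa^{-2}$ and its Gram matrix $\Gamma$ satisfies $N^{-1}\sum_{\theta'}\Gamma_{\theta\theta'}^2\le\tau^2$ for every $\theta$.*

*Proof.* Take a prior with $\mathbb E\langle g,g'\rangle^2\le2\kappa^2$ and draw $\lceil\kappa^{-2}\rceil$ patterns from it independently. For some outcome the mean squared Gram entry, including the diagonal, is at most $3\kappa^2$. At least half of the rows then have mean squared entry at most $6\kappa^2$. Keep those patterns. Their row means at most double. ∎

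**Labels as signs.** Given $W_i$, draw $A_i\sim\mathrm{Bernoulli}(\omega_i)$. Then draw a sign $\xi_i$ with mean $A_ig(W_i)$, and set

$$
Y_i=A_i\frac{1+\xi_i}2+(1-A_i)\mathbf 1\{f_i>1/2\}.
$$

This realizes $P_g$. Let $\mathcal F$ be generated by $R$ and all $(W_i,A_i)$. The law of these variables does not depend on $g$. Under $P_0$ the signs are uniform given $\mathcal F$.

Let $\bar P$ be the law obtained by drawing $\theta$ uniformly from $\{1,\dots,N\}$ and using $g_\theta$. Write $\bar{\mathbb E}$ for its expectation. Under $\bar P$, the index $\theta$ is independent of $\mathcal F$.

A quadratic test now has the form

$$
Q=M+p(\xi),\qquad p(\xi)=\sum_ib_i\xi_i+\sum_{i<j}a_{ij}\xi_i\xi_j,
$$

with $\mathcal F$-measurable coefficients and $a_{ij}=A_iA_jq_{ij}/4$. Set $a_{ji}=a_{ij}$ and $a_{ii}=0$. Define

$$
|a|^2=\sum_{i<j}a_{ij}^2,\qquad V=|a|^2+|b|^2,\qquad T=p(\xi)/\sqrt V,
$$

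with $0/0=0$ throughout. Call such a polynomial *pairwise* if each $a_{ij}$ depends only on $(W_i,A_i,W_j,A_j,R)$. Fixed-kernel tests give pairwise polynomials.

**Vectors indexed by $\theta$.** On $\mathbb R^N$ write $[u,v]=N^{-1}\sum_\theta u_\theta v_\theta$ and $\|u\|^2=[u,u]$. Products of vectors are coordinatewise. The vectors $\mu_i=(A_ig_\theta(W_i))_\theta\in[-1,1]^N$ are i.i.d., with $\mathbb E\mu_i\mu_i^\top=\Gamma$.

Lemma A.1 gives $\|\Gamma\|_{\rm op}\le N\tau$, through the Frobenius norm. It also gives $\|\Gamma\circ\Gamma\|_{\rm op}\le N\tau^2$, through the row sums, where $\circ$ is the entrywise product. Hence, for fixed $u$ and $i\ne j$,

$$
\mathbb E[u,\mu_i]^2\le\tau\|u\|^2,\qquad \mathbb E[u,\mu_i\mu_j]^2\le\tau^2\|u\|^2. \tag{4}
$$

Put $s=n\tau$ and $\Delta^2=\sum_{i\ne j}[\mu_i,\mu_j]^2$. Taking $u=\mathbf 1$ in (4) gives $\mathbb E\Delta^2\le s^2$. For all $x\in\mathbb R^n$ simultaneously,

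$$
\Big\|\sum_ix_i\mu_i\Big\|^2\le(1+\Delta)|x|^2. \tag{5}
$$

### A.4 Moments of the Standardized Statistic

Assume $s\le1/10$, and define $\Lambda=\big\|\sum_{i<j}a_{ij}\mu_i\mu_j\big\|^2/|a|^2$.

**Lemma A.2.** *We have $\mathbb E\big|\bar{\mathbb E}[T\mid\mathcal F]\big|\le\sqrt{s+s^2}$ and $\bar{\mathbb E}T^2\le6.5+\mathbb E\Lambda$.*

*Proof.* The conditional mean of $p$ is $\sum_ib_i[\mathbf 1,\mu_i]+\sum_{i<j}a_{ij}[\mu_i,\mu_j]$. By Cauchy–Schwarz,

$$
\bar{\mathbb E}[T\mid\mathcal F]^2\le\sum_i[\mathbf 1,\mu_i]^2+\Delta^2.
$$

The first claim follows from (4).

Given $\mathcal F$ and $\theta$, expand $p$ in the centered signs $\xi_i-\mu_i(\theta)$. Its variance is at most

$$
\sum_i\Big(b_i+\sum_ja_{ij}\mu_j(\theta)\Big)^2+|a|^2 .
$$

By (5), the average of this over $\theta$ is at most $2|b|^2+(5+4\Delta)|a|^2$. The average of the squared mean is at most

$$
\big(\sqrt{1+\Delta}\,|b|+\sqrt\Lambda\,|a|\big)^2\le(1+\Delta+\Lambda)V.
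$$

So $\bar{\mathbb E}[T^2\mid\mathcal F]\le6+5\Delta+\Lambda$. Finally, $\mathbb E\Delta\le1/10$. ∎

The next lemma is the only place where a fixed kernel is needed. Its restrictions to two disjoint parts of the sample are independent, and this yields an inequality that bounds $\mathbb E\Lambda$ in terms of itself.

**Lemma A.3.** *For a pairwise polynomial, $\mathbb E\Lambda\le3.5$. Consequently $\bar{\mathbb E}T^2\le10$.*

*Proof.* Condition on $R$. For a pair $e=\{i,j\}$ write $\mu_e=\mu_i\mu_j$. For $I\subseteq\{1,\dots,n\}$ put

$$
F_I=\sum_{e\subseteq I}a_e\mu_e,\qquad |a_I|^2=\sum_{e\subseteq I}a_e^2,\qquad \lambda=\max_I\mathbb E\frac{\|F_I\|^2}{|a_I|^2}.
$$

Cauchy–Schwarz gives $\lambda\le n^2$, so $\lambda$ is finite whatever the kernel.

Expand $\|F_I\|^2$ over ordered pairs $(e,e')$. By (5), the terms with $e\cap e'\neq\emptyset$ sum to

$$
\sum_{i\in I}\Big\|\mu_i\sum_{j\in I}a_{ij}\mu_j\Big\|^2-\sum_{e\subseteq I}a_e^2\|\mu_e\|^2\le2(1+\Delta)|a_I|^2.
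$$

The terms with $e\cap e'=\emptyset$ sum to $16\,\mathbb E_J[F_J,F_{I\setminus J}]$, where $J$ is a uniformly random subset of $I$.

Fix $J$ and put $u=F_{I\setminus J}/|a_{I\setminus J}|$. Since $|a_J||a_{I\setminus J}|\le|a_I|^2/2$,

$$
\frac{\big|[F_J,F_{I\setminus J}]\big|}{|a_I|^2}\le\frac12\Big(\sum_{e\subseteq J}[u,\mu_e]^2\Big)^{1/2}.
$$

The polynomial is pairwise, so $u$ is independent of the observations in $J$. By (4), the sum on the right has expectation at most

$$
\tfrac12n^2\tau^2\,\mathbb E\|u\|^2\le\tfrac12s^2\lambda.
$$

Combining the two kinds of terms and maximizing over $I$ gives

$$
\lambda\le2+2s+8s\sqrt{\lambda/2}\le2.2+0.6\sqrt\lambda .
$$

Thus $\lambda\le3.5$. ∎

**Lemma A.4.** *Put $\ell=\log N/\log(1/s)$. For arbitrary $\mathcal F$-measurable coefficients, $\mathbb E\Lambda\le4+12\ell$.*

*Proof.* For a uniformly random $J\subseteq\{1,\dots,n\}$,

$$
\sum_{i<j}a_{ij}\mu_i\mu_j=2\,\mathbb E_J\sum_{i\in J,\,j\notin J}a_{ij}\mu_i\mu_j.
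$$

Therefore $\Lambda\le4\,\mathbb E_J\|B_J\|_{\rm op}$, where

$$
B_J=\sum_{i\in J}D_iHD_i,\qquad D_i=\operatorname{diag}(\mu_i),\qquad H=\frac1N\sum_{j\notin J}\mu_j\mu_j^\top .
$$

Fix $J$. We apply (3) twice, with $t=\log(1/s)$.

First, $\Gamma\circ H=N^{-1}\sum_{j\notin J}D_j\Gamma D_j$. Each summand is positive semidefinite, has norm at most $\tau$, and has mean $N^{-1}\Gamma\circ\Gamma$. Hence

$$
\mathbb E\|\Gamma\circ H\|_{\rm op}\le n\tau^2/s+\tau\ell=\tau(1+\ell).
$$

Second, condition on the observations outside $J$. The matrices $D_iHD_i$ are then independent, with mean $\Gamma\circ H$ and norm at most $\|H\|_{\rm op}$. By (5), $\|H\|_{\rm op}\le1+\Delta$. Hence

$$
\mathbb E\|B_J\|_{\rm op}\le\frac ns\,\tau(1+\ell)+(1+s)\ell\le1+3\ell. \qquad∎
$$

### A.5 Proofs of Theorems 3.2 and 3.6

We need a standard fact about the null law; see He et al. (2008) for bounds of this kind.

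**Lemma A.5.** *Let $p$ be a polynomial of degree at most two in uniform signs, with mean $0$ and variance $1$. Then $\mathbb Ep^4\le15$ and $P(p>1/50)\ge1/50$.*

*Proof.* Write $p$ in multilinear form. Multiplying its linear part by an extra sign makes it homogeneous without changing its law. Replacing the signs by standard Gaussians, one at a time, preserves the variance and cannot decrease the fourth moment. The result has the form $\sum_k\lambda_k(G_k^2-1)$ with $2\sum_k\lambda_k^2=1$. Its fourth moment is $3+48\sum_k\lambda_k^4\le15$.

Two applications of Hölder's inequality give

$$
0.129<\frac1{2\sqrt{15}}\le\frac{\mathbb E|p|}2=\mathbb Ep_+\le\frac1{50}+15^{1/4}P(p>1/50)^{3/4}.
$$

If the probability were below $1/50$, the right side would be below $0.125$. ∎

Now take a quadratic test with errors $(0.01,\beta)$, and suppose $n\kappa\le c_0:=5\cdot10^{-6}$. Then $\sqrt{s+s^2}\le1/200$.

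Let $E\in\mathcal F$ be the event $\{P_0(\text{reject}\mid\mathcal F)<1/50\}$. Markov's inequality gives $P(E)\ge1/2$. On $E$ we have $M\le-\sqrt V/50$. This follows from Lemma A.5 when $V>0$, and is immediate when $V=0$. So the test accepts on $E\cap\{T<1/50\}$.

By Lemma A.2 and Cauchy–Schwarz,

$$
\frac1{200}\le\bar{\mathbb E}\Big[\mathbf 1_E\Big(\frac1{50}-T\Big)\Big]\le\sqrt{\bar P(\text{accept})\,\big(1+\bar{\mathbb E}T^2\big)} .
$$

Since $\bar P(\text{accept})\le\beta$,

$$
\beta\ge\frac1{40000\,(1+\bar{\mathbb E}T^2)}. \tag{6}
$$

For a fixed-kernel test, Lemma A.3 gives $\beta>10^{-6}$. This proves Theorem 3.2, with $c=c_0$ and $\beta_0=10^{-6}$.

For a general quadratic test, put $x=\log(1/\kappa)/\log(1/(n\kappa))\ge1$. Since $N\le2\kappa^{-2}$ and $s=4n\kappa$, we have $\ell\le6x$. Lemmas A.2 and A.4 and (6) give $\beta\ge1/(Cx)$, which is $n\kappa\ge\kappa^{C\beta}$. So whether or not $n\kappa\le c_0$, we have $n\kappa\ge c_0\kappa^{C\beta}$. This proves Theorem 3.6. ∎

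### A.6 Proof of Theorem 3.5

The test searches for short linear relations among the covariates, an idea familiar from learning parities (Blum et al., 2003).

**The family.** Let $X$ be uniform on the field $\mathbb F$ with $D$ elements, where $D$ is a large power of two. Let $f\equiv1/2$. For each nonzero $\mathbb F_2$-linear map $\theta:\mathbb F\to\mathbb F_2$, put $g_\theta(x)=(-1)^{\theta(x)}$.

These patterns have mean zero, so $f$ is calibrated under each. They are orthonormal, so $\kappa=(D-1)^{-1/2}$. Under $g_\theta$, the sign $\xi_i=2Y_i-1$ equals $g_\theta(X_i)$.

**The test.** Let $v$ be the power of two with $2/\beta\le v<4/\beta$. Fix an $\mathbb F_2$-subspace $\mathcal V\subset\mathbb F$ of size $v$. Let $\lambda_1,\dots,\lambda_m$ list each nonzero element of $\mathcal V$ exactly $10v$ times. Thus $m=10v(v-1)<160/\beta^2$.

Put $b=\lceil2D^{(1-1/m)/2}\rceil$ and $n=2mb$. For large $D$, we have $n\le\kappa^{-1+\beta^2/160}$. Split the sample into blocks $I_1,J_1,\dots,I_m,J_m$ of size $b$, and set

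$$
\mathcal S_t=\{\lambda_t^{-1}(X_i+X_j):i\in I_t,\ j\in J_t\}.
$$

Accept if two covariates coincide or if $\bigcap_t\mathcal S_t$ is empty. Otherwise choose $u$ uniformly from the intersection. For each $t$, pick $(i_t,j_t)\in I_t\times J_t$ with $X_{i_t}+X_{j_t}=u\lambda_t$. Reject when

$$
G=-\sum_{t=1}^m\xi_{i_t}\xi_{j_t}\ge10v .
$$

This thresholds (1). Indeed, put $\psi_t(x)=\mathbf 1\{x=X_{i_t}\}-\mathbf 1\{x=X_{j_t}\}$ and

$$
l(x,x')=\mathbf 1\{x=x'\}+\sum_t\psi_t(x)\psi_t(x').
$$

This kernel is strictly positive definite, and (1) equals $G/(2n(n-1))$. In the cases of immediate acceptance, use $l(x,x')=\mathbf 1\{x=x'\}$ and a threshold above $1$.

**Type-I error.** The selected pairs are disjoint. Under $P_0$, given the covariates and the selection, $G$ is a sum of $m$ independent uniform signs. Hoeffding's inequality bounds the rejection probability by $\exp(-(10v)^2/(2m))\le e^{-5}<0.01$.

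**Type-II error.** Two distinct pairs in $I_t\times J_t$ have equal sums with probability $1/D$. Markov's inequality gives $P(|\mathcal S_t|<b^2/2)\le b^2/D$.

The sets $\mathcal S_t$ are independent. The law of each is invariant under all $\mathbb F_2$-affine bijections of $\mathbb F$, and these act 2-transitively. Condition on the sizes of the sets. A given point then lies in $\mathcal S_t$ with probability $|\mathcal S_t|/D$. Two distinct points both do with probability at most $(|\mathcal S_t|/D)^2$. Hence the conditional variance of $|\bigcap_t\mathcal S_t|$ is at most its conditional mean.

When all sizes are at least $b^2/2$, that mean is at least $D(b^2/(2D))^m\ge2^m$. By Chebyshev's inequality, the intersection is then empty with probability at most $2^{-m}$.

Draw $u$ whenever the intersection is nonempty, even if covariates coincide. By translation invariance, $u$ is uniform on $\mathbb F$ given that event. Consider the linear map that sends $u$ to the functional $\lambda\mapsto\theta(u\lambda)$ on $\mathcal V$. It is onto the dual of $\mathcal V$, because no $\lambda\ne0$ has $\theta(u\lambda)=0$ for all $u$. So this functional is zero with probability $1/v$. When it is nonzero,

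$$
G=-10v\sum_{\lambda\in\mathcal V\setminus\{0\}}(-1)^{\theta(u\lambda)}=10v .
$$

For every $\theta$, the Type-II error is therefore at most

$$
\frac1v+2^{-m}+\frac{mb^2+n^2}D\le\frac{3\beta}4+o(1)\qquad(D\to\infty). \qquad∎
$$

### A.7 Proof of Theorem 3.4

A *$\rho$-restriction* leaves each sign free independently with probability $\rho$, and fixes the others uniformly. For a polynomial $Q$ with mean $M$ and variance $V$ under uniform signs, put $r(Q)=V/(M^2+V)$. The next lemma is a weak form of the restriction lemma of Kabanets et al. (2017). We include a direct proof.

**Lemma A.6.** *There are absolute constants $\gamma\in(0,1/2]$ and $\nu>0$ such that the following holds. For every $Q$ of degree at most two and every $\rho\in(0,1]$, its $\rho$-restriction $Q'$ satisfies $\mathbb E\,r(Q')^\gamma\le2\rho^\nu$.*

*Proof.* Put $r_0=2^{-12}$. Choose $\gamma$ with $(r_0/4)^\gamma\ge63/64$. Then choose $\rho_0$ with $32\rho_0+(32\rho_0)^\gamma\le1/128$. Write $r=r(Q)$ and $r'=r(Q')$. We claim that one $\rho_0$-restriction gives

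$$
\mathbb E\,r'^{\,\gamma}\le(r/4)^\gamma. \tag{7}
$$

Assume $V>0$ and normalize $\mathbb EQ^2=1$, so that $r=V$. Orthogonality of monomials shows that the mean $M'$ and variance $V'$ of $Q'$ satisfy

$$
\mathbb EV'\le2\rho_0r,\qquad \mathbb E(M'-M)^2\le r.
$$

Suppose $r\le r_0$. Then $|M|\ge3/4$, so $P(|M'|<1/2)\le16r$. Hence

$$
\mathbb E\sqrt{r'}\le16r+2\sqrt{2\rho_0r}\le\sqrt r/2,
$$

and Jensen's inequality gives (7).

Suppose $r>r_0$. Lemma A.5 gives $\mathbb EQ^4\le(1+\sqrt{15})^2\le24$. By the Paley–Zygmund inequality, $P(|Q|>1/2)\ge3/128$. Completing the restriction with uniform signs, we also have $P(|Q-M'|>1/4)\le32\rho_0$. Therefore

$$
\mathbb E\,r'^{\,\gamma}\le P(|M'|<1/4)+\mathbb E(16V')^\gamma\le1-\tfrac3{128}+32\rho_0+(32\rho_0)^\gamma\le\tfrac{63}{64},
$$

which again gives (7).

Finally, a $\rho$-restriction is a restriction followed by $k=\lfloor\log\rho/\log\rho_0\rfloor$ further $\rho_0$-restrictions. Since $r\le1$, iterating (7) gives the bound $4^{-\gamma k}\le2\rho^\nu$, with $\nu=\gamma\log4/\log(1/\rho_0)$. ∎

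To prove the theorem, put $\rho=\max(\varepsilon,\sqrt{40n\kappa})$. We may assume $\rho<1$. The family $\mathcal G/\rho$ consists of patterns and has visibility $\kappa/\rho^2$, so its parameter $s$ is at most $1/10$. Let $g_\theta/\rho$ be its list from Lemma A.1.

Signs with means $A_ig_\theta(W_i)$ can be generated in two steps. First draw a $\rho$-restriction. Then draw the free signs with means $A_ig_\theta(W_i)/\rho$.

Absorb the restriction into $R$. The restricted polynomial $M'+\sqrt{V'}\,T'$ is still pairwise. Lemma A.3 gives $\bar{\mathbb E}T'^2\le10$, and under the null $\mathbb E_0T'^2\le1$.

The pair $(M',V')$ has the same law under $\bar P$ and $P_0$. For $u\ge1$, Lemma A.6 gives

$$
P\big(V'>0,\ |M'|\le u\sqrt{V'}\big)\le P\big(r'\ge1/(2u^2)\big)\le4u^2\rho^\nu .
$$

Outside this event, the decision equals $\mathbf 1\{M'>0\}$ unless $|T'|>u$. Thus

$$
|\bar P(\text{reject})-P_0(\text{reject})|\le8u^2\rho^\nu+11/u^2 .
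$$

Taking $u^2=\rho^{-\nu/2}$ bounds the right side by $19\rho^{\nu/2}$. Some $g_\theta$ has rejection probability at most $\bar P(\text{reject})$. ∎

### A.8 Proofs of the Applications

**Proof of Proposition 4.1.** The patterns are orthogonal, with $1/(2d)\le\|g_j\|^2\le1/d$. By (2), $d^{-3/2}/2\le\kappa\le d^{-3/2}$. The first claim follows from Corollary 3.3.

Let $B$ be the $d\times2d$ matrix with entries

$$
B_{j,x}=\frac1n\sum_i(Y_i-f_i)\mathbf 1\{f_i=v_j,\ X_i=x\}.
$$

Let $\mathbf K$ and $\mathbf L$ be the kernel matrices on the $d$ scores and the $2d$ covariate values. Then $\widehat{\mathrm{LCE}}=\|\mathbf K^{1/2}B\mathbf L^{1/2}\|_{\rm op}$. For narrow enough bandwidths, both kernel matrices have spectrum in $[1/2,2]$. The rows of $B$ have disjoint supports of size at most two, so

$$
\tfrac12\max_{j,x}|B_{j,x}|\le\widehat{\mathrm{LCE}}\le3\max_{j,x}|B_{j,x}|.
$$

Under $P_0$ all entries have mean zero. Under each alternative, some entry has mean at least $1/(8d)$. Each summand is bounded by $1$ and has variance at most $1/(2d)$. By Bernstein's inequality, all entries lie within $1/(100d)$ of their means except with probability $4de^{-cn/d}$.

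On that event, $\widehat{\mathrm{LCE}}\le0.03/d$ under the null and $\widehat{\mathrm{LCE}}>0.05/d$ under each alternative. So the threshold $0.04/d$ achieves the required errors with $n=O(d\log d)$. ∎

**Proof of Proposition 4.2.** Given all covariates, draw independent label vectors $y^1,\dots,y^d\in\{0,1\}^n$, with $y^j$ following the conditional law of the labels under $P_j$.

Now condition only on $f_1,\dots,f_n$. The vector $y^j$ is generated from the $j$th column of covariates, and the columns are i.i.d. So $y^1,\dots,y^d$ are i.i.d. Their common law is the null law $\Pi=\bigotimes_i\mathrm{Bernoulli}(f_i)$.

Consider the space of functions on $\{0,1\}^n$ spanned by the polynomials of degree at most two and the indicators $\mathbf 1\{\sum_iy_i=k\}$. It has dimension at most $4n^2$. The class $\mathcal A$ of its positivity sets therefore has VC dimension at most $4n^2$. The rejection region belongs to $\mathcal A$, however it depends on the covariates and $R$. By the VC bound,

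$$
\frac1d\sum_jP_j(\text{reject})-P_0(\text{reject})\le\mathbb E\sup_{A\in\mathcal A}\Big|\frac1d\sum_j\mathbf 1\{y^j\in A\}-\Pi(A)\Big|\le\frac{Cn}{\sqrt d}. \qquad∎
$$
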